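\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,bm}
\def\e{{\varepsilon}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\St{\mathrm{St}}
\def\tr{\mathrm{tr}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{Perturbation Theory of the Unbalanced Procrustes Problem: No Dimension-Free H\"older Exponent, Already for Two Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unbalanced Procrustes problem asks for a least squares solution among $n\times p$ matrices with orthonormal columns. For $p=1$ it is the boundary trust-region subproblem, whose solution, when unique, is H\"older continuous in the data with exponent $1/3$ in every dimension. We show that no dimension-free exponent exists for any fixed $p\geq2$. There are three main results. First, let $p\geq2$ and $n\geq p+2$. For every partition $k_1+\cdots+k_r=n-p$, some instance has exactly $r$ global minimizers, with growth orders $2k_1,\ldots,2k_r$. Thus a perturbation of size $\e$ can move a unique solution by an amount of order $\e^{1/(2(n-p)-1)}$, and a problem with two columns can have $n-2$ nondegenerate global minimizers. The latter disproves a conjectured bound of $2^p$ minima. Second, for fixed $p$, an exponent of order $n^{-p}$ is valid whenever the solution set is finite. Third, for fixed $p\geq3$ and large $n$, there can be at least $c_pn^{p-2}$ isolated global minimizers, or at least $c_pn^{p-1}$ strict local minimizers, while there are never more than $C_pn^p$.
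\end{abstract}

\section{Introduction}
We study the sensitivity of the unbalanced Procrustes problem \cite{EP,ZYSY}, written in the form
\begin{equation}\label{P}
\min_{X\in\St(n,p)}\left\{f(X)=\tr(X^TAX)+2\,\tr(G^TX)\right\},
\end{equation}
where $\St(n,p)=\{X\in\R^{n\times p}:X^TX=I\}$, $n>p$, $A\in\R^{n\times n}$ is symmetric, and $G\in\R^{n\times p}$. Adding a multiple of $I$ to $A$ changes $f$ by a constant. Hence we may write $A=K^TK$ with $K$ nonsingular, and \eqref{P} is the least squares problem $\min\|KX+K^{-T}G\|_F^2$ over $\St(n,p)$. Every local minimizer satisfies
\begin{equation}\label{KKT}
AX+X\Lambda=-G,\qquad X^TX=I,\qquad \Lambda=\Lambda^T .
\end{equation}
The \emph{perturbed} problem is
\begin{equation}\label{Pe}
\min_{X\in\St(n,p)}\left\{f_\e(X)=\tr\big(X^T(A+\e E)X\big)+2\,\tr\big((G+\e F)^TX\big)\right\},\qquad E=E^T .
\end{equation}

For $p=1$, problem \eqref{P} is the trust-region subproblem (TRS) with an active constraint. Feng and Wu \cite{FW} developed its first-order perturbation theory. They showed that the condition number of the solution is governed by the Hessian of the Lagrangian on the tangent space, and that it can stay moderate in the \emph{nearly hard case}, where the full Hessian is almost singular. Even when first-order theory fails, the TRS behaves mildly. Its objective grows at least like the fourth power of the distance to the solution set \cite{JL}, so solutions move by $\mathcal O(|\e|^{1/3})$. It has at most two isolated global minimizers \cite{MS} and at most one local nonglobal minimizer \cite{Mar}. None of these bounds involves $n$.

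Does this persist for a fixed number $p\geq2$ of columns? There are reasons to expect so. Diagonalizing $\Lambda$ turns \eqref{KKT} into $p$ trust-region equations with the same matrix $A$, coupled only through a $p\times p$ orthogonal matrix. The \L ojasiewicz gradient exponent is at most $3/4$ for $p=1$ \cite{GLCY}, and it is $1/2$ for all $p$ when $G=O$ \cite{LWS}. In the balanced case $p=n$, a unique solution is a polar factor and depends smoothly on the data; see \cite{AJP} for bounds. Finally, Viklands \cite{Vik} conjectured that the weighted Procrustes problem, which includes \eqref{P}, has at most $2^p$ unconnected minima, whatever the value of $n$.

To our knowledge, the question has not been settled. Effective \L ojasiewicz inequalities for general polynomials \cite{BM,Gw,Ko} give exponents that are exponentially small in $np$, and they do not say whether any dependence on $n$ is needed here.

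We use the following terminology. A point $X_*$ is a \emph{minimizer of order $2k$} of a smooth function $f$ on a manifold if there are smooth local coordinates $(s,\bm\eta)$ centered at $X_*$, with $s$ scalar, in which
\begin{equation}\label{order}
f-f(X_*)\asymp s^{2k}+\|\bm\eta\|^2 .
\end{equation}
Order $2$ means that the Hessian on the tangent space is positive definite, so that first-order theory applies.

We answer the question in the negative, and we bound the dependence on $n$ from both sides.
\begin{itemize}
\item Let $p\geq2$ and $n\geq p+2$. For any positive integers with $k_1+\cdots+k_r=n-p$, some instance of \eqref{P} has exactly $r$ global minimizers, of orders $2k_1,\ldots,2k_r$ (Theorem \ref{main}). So no H\"older exponent larger than $1/(2(n-p)-1)$ holds for all instances with a unique solution. The $2^p$ conjecture fails already for size $7\times2$.
\item If the solution set is finite, the exponent $1/D$ is valid, with an explicit $D\leq C_pn^p$. There are never more than $D$ strict local minimizers (Theorem \ref{upper}).
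\item For fixed $p\geq3$ and large $n$, there are instances with at least $c_pn^{p-2}$ isolated global minimizers, and instances with at least $c_pn^{p-1}$ strict local minimizers (Theorem \ref{count}).
\end{itemize}
These are worst-case statements. The constants in the perturbation bounds depend on the instance.

Section 2 contains the upper bounds. In Section 3 we show that a TRS with one cubic term encodes a nonsymmetric eigenvalue problem, and that a second column can supply the cubic term. In Section 4 we couple $p$ trust-region subproblems in the hard or nearly hard case to obtain many minimizers. Section 5 lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\langle X,Y\rangle=\tr(X^TY)$, and $\bm e_j$ is the $j$-th coordinate vector. The symbol $\dag$ denotes the Moore--Penrose inverse. We write $u\asymp v$ if $C^{-1}v\leq u\leq Cv$. The positive constant $C$ may change from line to line, and $c_p,C_p>0$ depend only on $p$. By $X(\e)$ we mean any global minimizer of \eqref{Pe}.

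\section{When the Solution Is H\"older Continuous After Perturbation}
In this section we bound the growth order of $f$ by the number of complex solutions of \eqref{KKT}. The use of B\'ezout numbers for this purpose goes back at least to \cite{Gw,Ko}. Put
\[
\hat p=\frac{p(p+1)}2,\qquad D=\left\lfloor\frac{2^{p^2}}{p!}\binom{\hat p}{p}n^p\right\rfloor .
\]
For $\hat p$ general quadratic constraints, the number of critical points has order $n^{\hat p}$ \cite{NR}. The structure of \eqref{KKT} lowers the exponent to $p$. We need two lemmas.

\begin{lemma}\cite{MoSo}\label{bezout}
Consider $a+b$ polynomial equations in $(\bm x,\bm y)\in\C^a\times\C^b$, the $i$-th of degree at most $d_i$ in $\bm x$ and at most $d_i'$ in $\bm y$. The number of isolated solutions is at most the coefficient of $u^av^b$ in $\prod_i(d_iu+d_i'v)$.
\end{lemma}

\begin{lemma}\label{generic}
For every real symmetric $A$ there is an algebraic hypersurface $\mathcal B\subset\C^{n\times p}$ such that \eqref{KKT} has at most $D$ complex solutions whenever $G\notin\mathcal B$.
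\end{lemma}
\begin{proof}
The complex pairs $(X,\Lambda)$ with $X^TX=I$ and $\Lambda=\Lambda^T$ form a variety of dimension $np$. The solutions of \eqref{KKT} form a fiber of the map $(X,\Lambda)\mapsto-AX-X\Lambda$ into $\C^{n\times p}$. The pairs for which $\Lambda$ has a repeated eigenvalue, or shares an eigenvalue with $-A$, form a subvariety of smaller dimension. So for $G$ outside a hypersurface $\mathcal B$, the fiber is finite and avoids this subvariety.

Fix such a $G$. For each solution, write $\Lambda=V\mathrm{diag}(\mu_1,\ldots,\mu_p)V^T$, where $V=[\bm v_1,\ldots,\bm v_p]$ is complex orthogonal. There are $2^pp!$ ways to do this. Since $X\bm v_j=-(A+\mu_jI)^{-1}G\bm v_j$, we have for $i\leq j$
\begin{align*}
\bm v_i^T\bm v_j&=\delta_{ij},\\
\bm v_i^TG^T\mathrm{adj}(A+\mu_iI)\,\mathrm{adj}(A+\mu_jI)G\bm v_j&=\delta_{ij}\det(A+\mu_iI)^2 .
\end{align*}
Conversely, every nearby solution $(\bm\mu,V)$ of this system arises from a solution of \eqref{KKT}. The solutions obtained are therefore isolated. By Lemma \ref{bezout}, their number is at most the coefficient of $u^pv^{p^2}$ in $(2v)^{\hat p}(2nu+2v)^{\hat p}$, which is $2^{p^2+p}\binom{\hat p}{p}n^p$. Dividing by $2^pp!$ gives the result.
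\end{proof}

\begin{theorem}\label{upper}
Let $1\leq p<n$. For every instance of \eqref{P} the following hold.
\begin{itemize}
\item[\rm(i)] There are at most $D$ strict local minimizers.
\item[\rm(ii)] Near a strict local minimizer $X_*$, we have $f(X)-f(X_*)\geq C^{-1}\|X-X_*\|^{D+1}$.
\item[\rm(iii)] If the set $\mathcal X_*$ of global minimizers is finite, then for all $\e,E,F$,
\[
\mathrm{dist}\big(X(\e),\mathcal X_*\big)\leq C\big(\|\e E\|+\|\e F\|\big)^{1/D}.
\]
\end{itemize}
Here $C$ depends only on $A$ and $G$.
\end{theorem}
\begin{proof}
(i) Take finitely many strict local minimizers. Choose disjoint compact neighborhoods, on each of which the given point is the only minimizer. After a small real perturbation that moves $G$ out of $\mathcal B$, each neighborhood still has an interior minimizer. Now apply Lemma \ref{generic}.

(ii) Let $H$ be real with $G+H\notin\mathcal B$. Then $G+\e H\in\mathcal B$ for only finitely many $\e\in\C$. Put $\sigma(X)=\langle H,X-X_*\rangle$. Consider all pairs $(\e,\sigma(X))$ such that $G+\e H\notin\mathcal B$ and $X$ is a complex solution of \eqref{KKT} for $G+\e H$. They form a constructible set with at most $D$ points over each $\e$. Up to finitely many points, this set is a plane curve with no vertical component. Its reduced equation $P(\e,\sigma)=0$ has degree at most $D$ in $\sigma$, and $P(0,\cdot)\not\equiv0$. Hence every such pair that is close to the origin and has $\e\neq0$ satisfies
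\begin{equation}\label{puis}
|\sigma|^D\leq C|P(0,\sigma)|=C|P(0,\sigma)-P(\e,\sigma)|\leq C_1^D|\e|
\end{equation}
for a constant $C_1>0$.

Let $\mathcal U$ be a compact neighborhood on which $X_*$ is the only minimizer. For real $\e$, let $X_\e$ minimize $f+2\e\sigma$ on $\mathcal U$. Then $X_\e\to X_*$ as $\e\to0$, so \eqref{puis} applies to $\sigma(X_\e)$ for small $\e\neq0$. For every $X\in\mathcal U$,
\[
f(X)-f(X_*)+2\e\sigma(X)\geq2\e\sigma(X_\e)\geq-2C_1|\e|^{1+1/D}.
\]
For $X$ near $X_*$, choose $\e=-\mathrm{sign}(\sigma(X))\big(|\sigma(X)|/(2C_1)\big)^D$. This gives
\[
f(X)-f(X_*)\geq(2C_1)^{-D}|\sigma(X)|^{D+1}.
\]
The admissible $H$ are dense in $\R^{n\times p}$, so we may let $H$ run through a basis. This proves (ii).

(iii) Let $X_*\in\mathcal X_*$ be nearest to $X(\e)$, at distance $d$. By (ii), compactness, and $f_\e(X(\e))\leq f_\e(X_*)$,
\[
C^{-1}d^{D+1}\leq f(X(\e))-f(X_*)\leq(f_\e-f)(X_*)-(f_\e-f)(X(\e))\leq C\big(\|\e E\|+\|\e F\|\big)d,
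\]
and (iii) follows.
\end{proof}

\section{Global Minimizers of Prescribed Orders}
We now show that the exponent must depend on $n$. Fix positive integers $k_1,\ldots,k_r$ with sum $k\geq2$.

\subsection{A TRS with one cubic term}
Choose distinct $\tau_1,\ldots,\tau_r>0$ with $\sum_ik_i\tau_i=4$. Let $\bm a\in\R^k$ have the entry $\sqrt{\tau_i}$ repeated $k_i$ times, so that $\|\bm a\|=2$. Let $B$ be the upper triangular matrix with $B_{ii}=a_i^2$ and $B_{ij}=2a_ia_j$ for $i<j$. This is the finite triangular model of Liv\v sic \cite{Liv}. It satisfies
\begin{equation}\label{rankone}
B+B^T=2\bm a\bm a^T .
\end{equation}
If $B\bm y=\tau_i\bm y$, then $(\bm a^T\bm y)^2=\tau_i\|\bm y\|^2$. So no eigenvector is orthogonal to $\bm a$, and each $\tau_i$ has a single Jordan block, of size $k_i$. Choose a Jordan basis $\{\bm w_{ij}:0\leq j<k_i\}$ with
\[
(B-\tau_iI)\bm w_{i0}=\bm0,\qquad(B-\tau_iI)\bm w_{ij}=\bm w_{i,j-1}\ \ (j\geq1),\qquad\bm a^T\bm w_{i0}=\tau_i .
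\]
Let $\{\ell_{ij}\}$ be the dual basis of linear functionals.

The substitution $\bm y=\bm z+\bm a/2$ maps the sphere $\|\bm z\|=1$ onto $\Sigma=\{\bm y:\|\bm y\|^2=\bm a^T\bm y\}$. On this sphere define
\begin{equation}\label{model}
\phi=\|(B-tI)\bm y\|^2+(1-\bm a^TB^{-1}\bm y)^2,\qquad t=\bm a^T\bm y=\bm a^T\bm z+2 .
\end{equation}
On $\Sigma$ we have $\bm y^TB\bm y=t^2$ by \eqref{rankone}, and $\|\bm y\|^2=t$. Thus $\|(B-tI)\bm y\|^2=\|B\bm y\|^2-t^3$. It follows that, for a quadratic polynomial $q_*$,
\begin{equation}\label{cubic}
\phi=q_*(\bm z)-(\bm a^T\bm z)^3\qquad(\|\bm z\|=1).
\end{equation}

\begin{lemma}\label{modellemma}
The zeros of $\phi$ on $\Sigma$ are $\bm w_{10},\ldots,\bm w_{r0}$. There are coordinates $(s,\bm\eta)$ centered at $\bm w_{i0}$ in which $\phi\asymp s^{2k_i}+\|\bm\eta\|^2$ and, on the line $\bm\eta=\bm0$,
\begin{equation}\label{jets}
\ell_{ij}(\bm y)=s^j\big(1+\mathcal O(s)\big)\quad(0\leq j<k_i),\qquad\ell_{i'j}(\bm y)=\mathcal O(s^{k_i})\quad(i'\neq i).
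\end{equation}
\end{lemma}
\begin{proof}
We have $\phi=1$ at $\bm y=\bm0$. So a zero is an eigenvector of $B$ whose eigenvalue equals $\bm a^T\bm y$, that is, one of the $\bm w_{i0}$. Conversely, \eqref{rankone} gives $\|\bm w_{i0}\|^2=\tau_i$. Hence $\bm w_{i0}\in\Sigma$, and both terms of \eqref{model} vanish there.

Fix $i$ and write $\tau=\tau_i$, $\kappa=k_i$, $\bm w_j=\bm w_{ij}$. Since $t(1-\bm a^TB^{-1}\bm y)=\bm a^TB^{-1}(B-tI)\bm y$, we have $\phi\asymp\|(B-tI)\bm y\|^2$ near $\bm w_0$. Put $\bm w(s)=\sum_{j<\kappa}s^j\bm w_j$. Then
\begin{equation}\label{chain}
\big(B-(\tau+s)I\big)\bm w(s)=-s^\kappa\bm w_{\kappa-1}.
\end{equation}
The map $\varrho(\bm w)=(\bm a^T\bm w)\bm w/\|\bm w\|^2$ is invariant under scaling, takes values in $\Sigma$, and fixes $\Sigma\setminus\{\bm0\}$. Let $\bm\gamma(s)=\varrho(\bm w(s))$, which is $\bm w(s)$ times a scalar $1+\mathcal O(s)$. On $\Sigma\setminus\{\bm0\}$, the number $t$ is the Rayleigh quotient of $\bm y$, so it minimizes $\|(B-t'I)\bm y\|$ over $t'$. By \eqref{chain},
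\begin{equation}\label{up}
\phi(\bm\gamma(s))=\mathcal O(s^{2\kappa}).
\end{equation}

Now take $\bm y\in\Sigma$ near $\bm w_0$ and put $s'=t-\tau$. Write $\bm y=\lambda\bm w(s')+\bm y'$, with $\bm y'\perp\bm w_0$ and $\lambda$ near $1$. By \eqref{chain},
\[
(B-tI)\bm y=-\lambda(s')^\kappa\bm w_{\kappa-1}+(B-tI)\bm y' .
\]
The map $(\lambda',\bm y')\mapsto\lambda'\bm w_{\kappa-1}+(B-\tau I)\bm y'$ is injective on $\R\times\bm w_0^\perp$, because $\bm w_{\kappa-1}$ is not in the range of $B-\tau I$. It remains uniformly injective when $\tau$ is replaced by a nearby $t$. Moreover, $\|\bm y-\bm\gamma(s')\|=\|\varrho(\bm y)-\varrho(\lambda\bm w(s'))\|\leq C\|\bm y'\|$. Therefore
\begin{equation}\label{low}
\phi(\bm y)\geq C^{-1}\big((s')^{2\kappa}+\|\bm y-\bm\gamma(s')\|^2\big).
\end{equation}

If $\kappa=1$, then $\bm\gamma$ is constant and the minimizer is nondegenerate. Any coordinates have the required properties. If $\kappa\geq2$, then $\bm\gamma'(0)\neq\bm0$. Choose coordinates in which $\bm\gamma(s)=(s,\bm0)$, so that \eqref{jets} holds. By \eqref{low}, $\phi$ dominates a positive multiple of $(s')^{2\kappa}+(s-s')^2+\|\bm\eta\|^2$, and hence of $s^{2\kappa}+\|\bm\eta\|^2$. The reverse bound follows from \eqref{up}, since $\sqrt\phi$ is Lipschitz.
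\end{proof}

\subsection{The case of $\bm{p=2}$}
The next lemma obtains the cubic term in \eqref{cubic} from a rotation of two columns. Let
\[
\mathcal M=\big\{(\bar{\bm z},\bar{\bm\xi},\chi,\zeta)\in\R^k\times\R^{k+1}\times\R\times\R:\ \|\bar{\bm z}\|=1,\ \bar{\bm\xi}\perp(0,\bar{\bm z})\big\}.
\]
This manifold has dimension $2k+1$, as does $\St(k+2,2)$.

\begin{lemma}\label{emulate}
Let $\mathcal Q$ be a bounded open set of polynomials of degree at most two on $\R^k$. There is a bounded open set $\mathcal M_0\subset\mathcal M$, containing all points $(\bar{\bm z},\bm0,0,0)$, with the following property. For small $\delta>0$ there are a diffeomorphism $\Xi_\delta$ from $\mathcal M_0$ onto an open subset of $\St(k+2,2)$, and functions $f_{q,\delta}$ $(q\in\mathcal Q)$, each of the form \eqref{P} plus a constant, such that
\begin{itemize}
\item[\rm(i)] $f_{q,\delta}>1$ outside $\Xi_\delta(\mathcal M_0)$;
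\item[\rm(ii)] as $\delta\to0$,
\[
f_{q,\delta}\circ\Xi_\delta\ \longrightarrow\ q(\bar{\bm z})-(\bm a^T\bar{\bm z})^3+\|\bar{\bm\xi}\|^2+\chi^2+\zeta^2
\]
uniformly on $\mathcal M_0\times\mathcal Q$, together with all derivatives with respect to the point and the coefficients of $q$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The data.} Let $\bm v=(\cos\theta,\sin\theta)^T$, $\bm v_\perp=(-\sin\theta,\cos\theta)^T$ and $\omega=1-\cos\theta$. Every trigonometric polynomial of degree two is a first harmonic, minus the square of a first harmonic, plus a constant. So there are $\bm b,\bm d\in\R^2$ such that
\begin{equation}\label{trig}
\delta^{-4}(\sin\theta-\delta\omega)^2+3\delta^{-2}\omega^2=2\bm b^T\bm v_\perp-(\bm d^T\bm v)^2+\mathrm{const},
\end{equation}
with $\|\bm b\|=\mathcal O(\delta^{-4})$ and $\|\bm d\|=\mathcal O(\delta^{-2})$. For $q(\bm z)=\bm z^TQ\bm z+2\bm g^T\bm z+q(\bm0)$, with $Q$ symmetric, take
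\[
A=\begin{pmatrix}-\delta^{-12}&&\\&\delta^{-6}&\\&&Q+\delta^{-2}\bm a\bm a^T\end{pmatrix},\qquad
G=\begin{pmatrix}b_1&b_2\\ \delta^{-3}d_1&\delta^{-3}d_2\\ \bm g&-\delta^{-3}\bm a\end{pmatrix}.
\]
Let $A'$ be $A$ without its first row and column, and let $G'$ be $G$ without its first row. Then $\|A'\|=\mathcal O(\delta^{-6})$ and $\|G'\|=\mathcal O(\delta^{-5})$.

\emph{An identity.} Given $X\in\St(k+2,2)$, choose $\theta$ so that the first row of $X$ is $u_0\bm v_\perp^T$ with $u_0\geq0$. The angle is unique if $u_0>0$. Write
\[
X\bm v=(0,z_0,\bm z),\qquad X\bm v_\perp=(u_0,\bm u),\qquad\bm z\in\R^k,\quad\bm u\in\R^{k+1}.
\]
Orthonormality means that $z_0^2+\|\bm z\|^2=u_0^2+\|\bm u\|^2=1$ and $\bm u\perp(z_0,\bm z)$. Put
\[
\sigma=\bm a^T\bm z,\quad\bm\xi=\delta^{-6}\bm u,\quad\chi=\delta^{-3}z_0+\bm d^T\bm v,\quad\zeta=\delta^{-2}(\sin\theta-\delta\omega-\delta\sigma).
\]
Evaluating the traces in the basis $\bm v,\bm v_\perp$ gives
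\begin{align*}
f(X)={}&-\delta^{-12}+\|\bm\xi\|^2+R+\chi^2+2\bm b^T\bm v_\perp-(\bm d^T\bm v)^2\\
&+\delta^{-2}\sigma^2-2\delta^{-3}\sigma\sin\theta+\bm z^TQ\bm z+2\bm g^T\bm z\cos\theta,
\end{align*}
where $R=2(u_0-1)\bm b^T\bm v_\perp+\bm u^TA'\bm u+2\bm u^TG'\bm v_\perp$. Since $1-u_0\leq\|\bm u\|^2$, we have $|R|\leq C\delta(\|\bm\xi\|+\|\bm\xi\|^2)$. Insert \eqref{trig} and complete the square. Up to an additive constant, $f$ equals
\begin{equation}\label{key}
f_{q,\delta}(X)=\|\bm\xi\|^2+\chi^2+\zeta^2+q(\bm z)+\delta^{-2}\omega(3\omega-2\sigma)-2\omega\bm g^T\bm z+R .
\end{equation}

\emph{The sublevel set.} Suppose that $f_{q,\delta}(X)\leq1$. For small $\delta$, \eqref{key} gives
\begin{equation}\label{sub}
\tfrac12\|\bm\xi\|^2+\chi^2+\zeta^2+\delta^{-2}\omega(3\omega-2\sigma)\leq C,
\end{equation}
with $C$ independent of $\delta$ and $q$. As $|\sigma|\leq2$, the last term is at least $-\frac43\delta^{-2}$. So $\zeta=\mathcal O(\delta^{-1})$, and hence $\sin\theta=\mathcal O(\delta)$. Thus either $\omega=\mathcal O(\delta^2)$ or $\omega=2-\mathcal O(\delta^2)$. In the second case, the last term in \eqref{sub} exceeds $3\delta^{-2}$, which is impossible. In the first case it is bounded. We conclude that $\theta=\mathcal O(\delta)$ modulo $2\pi$, and that $\|\bm\xi\|^2+\chi^2+\zeta^2<C_0$ for a constant $C_0$. Define $\mathcal M_0$ by $\|\bar{\bm\xi}\|^2+\chi^2+\zeta^2<C_0$.

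\emph{The chart.} Let $\bar{\bm z}=\bm z/\|\bm z\|$, and let $\bar{\bm\xi}$ be the orthogonal projection of $\bm\xi$ onto $(0,\bar{\bm z})^\perp$. Conversely, given a point of $\mathcal M_0$, we recover $X$ from
\begin{gather*}
z_0=\delta^3(\chi-\bm d^T\bm v),\qquad\bm z=\sqrt{1-z_0^2}\,\bar{\bm z},\qquad\bm\xi=\bar{\bm\xi}-\frac{z_0\bar\xi_1}{\sqrt{1-z_0^2}}(0,\bar{\bm z}),\\
\sin\theta=\delta(\bm a^T\bm z+\omega+\delta\zeta).
\end{gather*}
As a function of $(\theta,\chi)$, the quantity $z_0$ is $\mathcal O(\delta)$ with all derivatives. The right side of the last equation is also $\mathcal O(\delta)$ with all derivatives. So that equation has a unique solution $\theta\in(-\pi/4,\pi/4)$, which is smooth and is $\mathcal O(\delta)$ with all derivatives. This defines $\Xi_\delta$. It has a smooth left inverse and the dimensions agree, so it is a diffeomorphism onto an open set. The preceding paragraph now gives (i).

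Finally, with all derivatives, $\bm z\to\bar{\bm z}$, $\bm\xi\to\bar{\bm\xi}$, $R\to0$ and $\theta/\delta\to\bm a^T\bar{\bm z}$. Hence $\omega\to0$ and $\delta^{-2}\omega\to(\bm a^T\bar{\bm z})^2/2$. Substitution in \eqref{key} gives (ii).
\end{proof}

A small perturbation can destroy a minimizer of high order, so Lemma \ref{emulate} alone is not enough. We restore the orders exactly by adjusting $q$. The argument is the usual one for versal unfoldings \cite{AGV}, and \eqref{jets} supplies the parameters it needs.

\begin{theorem}\label{two}
For $p=2$ and $n=k+2$, some instance of \eqref{P} has exactly $r$ global minimizers, of orders $2k_1,\ldots,2k_r$.
\end{theorem}
\begin{proof}
With $\bm y=\bm z+\bm a/2$, define the quadratic polynomials
\[
q_{im}=\ell_{i,\lfloor m/2\rfloor}(\bm y)\,\ell_{i,\lceil m/2\rceil}(\bm y)\quad(0\leq m\leq2k_i-2),\qquad q_{\bm c}=q_*+\sum_{i,m}c_{im}q_{im}.
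\]
For small $\bm c$, let $\Phi_\delta(\cdot,\bm c)=f_{q_{\bm c},\delta}\circ\Xi_\delta$, and let $\Phi_0$ be its limit as $\delta\to0$. By \eqref{cubic},
\[
\Phi_0(\cdot,\bm0)=\phi+\|\bar{\bm\xi}\|^2+\chi^2+\zeta^2 .
\]
This function has exactly $r$ zeros. Near the $i$-th zero, use the coordinates of Lemma \ref{modellemma}, and append linear coordinates for $\bar{\bm\xi},\chi,\zeta$ to $\bm\eta$. Then $\Phi_0(s,\bm\eta,\bm0)\asymp s^{2k_i}+\|\bm\eta\|^2$.

On a fixed small neighborhood, $\Phi_\delta$ is strongly convex in $\bm\eta$ for all small $\delta\geq0$ and $\bm c$. Let $\hat{\bm\eta}_{i,\delta}(s,\bm c)$ be the minimizer over $\bm\eta$, and let $\psi_{i,\delta}(s,\bm c)$ be the minimum. By the implicit function theorem, these functions are smooth and converge with all derivatives as $\delta\to0$. Also,
\begin{equation}\label{split}
\Phi_\delta(s,\bm\eta,\bm c)-\psi_{i,\delta}(s,\bm c)\asymp\|\bm\eta-\hat{\bm\eta}_{i,\delta}(s,\bm c)\|^2 .
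\end{equation}

At $\delta=0$ and $\bm c=\bm0$, we have $\psi_{i,0}\asymp s^{2k_i}$ and $\hat{\bm\eta}_{i,0}=\mathcal O(s^{k_i})$. So \eqref{jets} also holds on the curve $\bm\eta=\hat{\bm\eta}_{i,0}(s,\bm0)$. The derivative of $\psi_{i,0}$ with respect to $c_{i'm}$ is the value of $q_{i'm}$ on this curve. Hence
\begin{equation}\label{versal}
\frac{\partial\psi_{i,0}}{\partial c_{im}}(s,\bm0)=s^m\big(1+\mathcal O(s)\big),\qquad
\frac{\partial\psi_{i,0}}{\partial c_{i'm}}(s,\bm0)=\mathcal O(s^{2k_i})\quad(i'\neq i).
\end{equation}

Consider the $2k$ equations
\begin{equation}\label{system}
\partial_s^{\,j}\psi_{i,\delta}(s_i,\bm c)=0,\qquad1\leq i\leq r,\quad0\leq j\leq2k_i-1,
\end{equation}
in the $2k$ unknowns $\bm c,s_1,\ldots,s_r$. For $\delta=0$, the origin is a solution. Order the unknowns belonging to $i$ as $c_{i0},\ldots,c_{i,2k_i-2},s_i$. By \eqref{versal}, the Jacobian at the origin is block diagonal. Its $i$-th block is lower triangular, with diagonal entries
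\[
0!,\ 1!,\ \ldots,\ (2k_i-2)!,\ \ \partial_s^{2k_i}\psi_{i,0}(0,\bm0)>0 .
\]
The Jacobian is therefore nonsingular. The left sides of \eqref{system} converge in $C^1$. So for small $\delta$ the system has a solution, and this solution tends to the origin as $\delta\to0$.

For this solution, Taylor's theorem gives $\psi_{i,\delta}(s,\bm c)\asymp(s-s_i)^{2k_i}$ on an interval independent of $\delta$. By \eqref{split}, $\Phi_\delta(\cdot,\bm c)$ is nonnegative on the $i$-th neighborhood and has exactly one zero there, of order $2k_i$. On the rest of $\mathcal M_0$ it is positive for small $\delta$, by uniform convergence. Lemma \ref{emulate}(i) covers all remaining points of $\St(k+2,2)$.
\end{proof}

\subsection{The case of $\bm{p\geq2}$}
Further columns can be added without changing the minimizers. This gives our main theorem.

\begin{theorem}\label{main}
Let $p\geq2$ and $n\geq p+2$, and let $k_1,\ldots,k_r$ be positive integers with sum $n-p$. Some instance of \eqref{P} has exactly $r$ global minimizers, of orders $2k_1,\ldots,2k_r$.
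\end{theorem}
\begin{proof}
We may assume $p>2$. Let $f_0$, with data $(A_0,G_0)$, be the instance of Theorem \ref{two} on $\St(n-p+2,2)$. Take
\[
A=\mathrm{diag}(A_0,O_{p-2}),\qquad G=\mathrm{diag}(G_0,-LI_{p-2}),\qquad L>0 .
\]
Partition $X=(X_{ij})_{i,j=1}^2$ in the same way as $G$, and put $\rho^2=\|X_{12}\|^2+\|X_{22}-I\|^2$. Then
\[
f(X)=f_0(X_{11})+\tr(X_{12}^TA_0X_{12})+L\rho^2-2L(p-2).
\]
Orthogonality of the two block columns gives $X_{21}=-X_{12}^TX_{11}-(X_{22}-I)^TX_{21}$, so $\|X_{21}\|\leq\rho$. Since $I-X_{11}^TX_{11}=X_{21}^TX_{21}$, an orthonormal polar factor $U$ of $X_{11}$ satisfies $\|X_{11}-U\|\leq\rho^2$. Consequently,
\[
\big|f(X)+2L(p-2)-f_0(U)-L\rho^2\big|\leq C\rho^2,
\]
with $C$ independent of $L$. For $L>C$ we obtain $f(X)-\min f\asymp f_0(U)-\min f_0+\rho^2$.

The map sending $X$ to its last $p-2$ columns is a submersion. The set $\{\rho=0\}$ is one of its fibers, and $U$ identifies this fiber with $\St(n-p+2,2)$. So $U$ and the last $p-2$ columns give local product coordinates near it. The theorem follows.
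\end{proof}

\begin{corollary}\label{holder}
Let $p\geq2$ and $n\geq p+2$. There are an instance of \eqref{P} with a unique global minimizer $X_*$, and a matrix $F$, such that with $E=O$,
\[
\|X(\e)-X_*\|\asymp\e^{1/(2(n-p)-1)}\qquad\text{as }\e\downarrow0 .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $r=1$ and $k=n-p$. Then $f(X)-f(X_*)\geq C^{-1}\|X-X_*\|^{2k}$, and the upper bound follows as in Theorem \ref{upper}(iii).

Let $Y(s)$ be the curve $\bm\eta=\bm0$ in \eqref{order}, and put $F=-Y'(0)$. For small $s>0$,
\[
f_\e(Y(s))-f_\e(X_*)\leq Cs^{2k}-\e\|F\|^2s .
\]
Take $s$ to be a sufficiently small constant multiple of $\e^{1/(2k-1)}$. Then
\[
-2\e\|F\|\,\|X(\e)-X_*\|\leq f_\e(X(\e))-f_\e(X_*)\leq-C^{-1}\e^{2k/(2k-1)},
\]
which is the lower bound.
\end{proof}

\begin{remark}
Let $h(n,p)$ be the supremum of the H\"older exponents that are valid for all instances with a unique solution. For $p\geq2$ and $n\geq p+2$, Theorem \ref{upper} and Corollary \ref{holder} give $1/D\leq h(n,p)\leq1/(2(n-p)-1)$. In particular,
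\[
\frac1{24n^2}\leq h(n,2)\leq\frac1{2n-5}\qquad(n\geq4),
\]
whereas $h(n,1)\geq1/3$ for all $n$.
\end{remark}

\begin{remark}
The same instance limits the \L ojasiewicz inequality
\[
\|\mathrm{grad}f(X)\|\geq C^{-1}\big(f(X)-f(X_*)\big)^\vartheta,
\]
which underlies the convergence rates in \cite{JL,LWS}. Along the curve that minimizes $f$ over $\bm\eta$, we have $f-f(X_*)\asymp s^{2k}$ and $\|\mathrm{grad}f\|=\mathcal O(|s|^{2k-1})$. So the inequality requires $\vartheta\geq1-1/(2(n-p))$, even at a unique global minimizer.
\end{remark}

\begin{example}
Take $n=7$ and $p=2$, so that $k=5$. For $r=1$,
\[
\bm a=\frac2{\sqrt5}\begin{pmatrix}1\\1\\1\\1\\1\end{pmatrix},\qquad
B=\frac45\begin{pmatrix}1&2&2&2&2\\&1&2&2&2\\&&1&2&2\\&&&1&2\\&&&&1\end{pmatrix}.
\]
The matrix $B$ has one Jordan block. The resulting problem has a unique solution, which moves like $\e^{1/9}$ under a suitable perturbation of $G$. For $r=5$, take $\tau_i=4i/15$. Then $B$ has five simple eigenvalues, and the resulting problem has five nondegenerate global minimizers. This exceeds the conjectured bound $2^p=4$ of \cite{Vik}.
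\end{example}

\section{Many Minimizers from the Nearly Hard Case}
Theorem \ref{main} gives $n-p$ minimizers. We now show that the power $n^p$ in Theorem \ref{upper}(i) is nearly attained. The construction places the eigenvalues of $\Lambda$ at, or just above, the negatives of the $p$ smallest eigenvalues of $A$. With its first $j-1$ coordinates held fixed, the $j$-th rotated column then solves a TRS in the hard or nearly hard case.

Fix $p\geq3$ and an even integer $m\geq2$, and let $\mathcal N=\{1/m,2/m,\ldots,1\}$. Let $J$ be either $\{1,\ldots,p-1\}$ or $\{1,\ldots,p\}$. Put $M=|J|(2m+1)+p-|J|$, and assume that $n\geq p+p^2(2m+1)$. Define
\[
\bar\mu_j=p+1-j,\qquad\nu(\mu)=\mu+\sum_{l=1}^M\frac1{\mu+l},\qquad\nu_j=\nu(\bar\mu_j).
\]
Note that $\nu'(\mu)\geq2-\pi^2/6>0$ for $\mu\geq1$. Let $\beta>0$ be small. All estimates below refer to $\beta\to0$, with $n,p,m$ fixed. Take
\[
A=\mathrm{diag}(-\bar\mu_1,\ldots,-\bar\mu_p,\,I_p,2I_p,\ldots,MI_p,\,I),\qquad G=\big[G_0,W_1^{1/2},\ldots,W_M^{1/2},O\big]^T .
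\]
Here $G_0$ is diagonal of order $p$, with $j$-th entry $\beta/\sqrt{\nu'(\bar\mu_j)}$ for $j\in J$ and $0$ otherwise. The positive definite matrices $W_l$ are chosen below. Set
\[
N(\mu)=\mu I+G^T(A+\mu I)^{-1}G=\mu I+\sum_{j\in J}\frac{\beta^2\bm e_j\bm e_j^T}{\nu'(\bar\mu_j)(\mu-\bar\mu_j)}+\sum_{l=1}^M\frac{W_l}{\mu+l}.
\]
For $j\in J$ and $s\in[0,1]$, define $\mu_j(s)\geq\bar\mu_j$ and the polynomial $\pi_j$ by
\[
\nu(\mu_j(s))=\nu_j+\beta s,\qquad\pi_j(\mu)=\prod_{s\in\mathcal N}\big(\mu-\mu_j(s)\big).
\]
Thus $\mu_j(s)=\bar\mu_j+\mathcal O(\beta)$. If $p\notin J$, put $\mu_p(s)\equiv\bar\mu_p$.

\begin{lemma}\label{interp}
For small $\beta$ there are symmetric $W_l=I+\mathcal O(\beta)$ such that, for each $j\in J$,
\begin{equation}\label{Nj}
N(\mu)=\nu(\mu)I+\frac{\beta^2\bm e_j\bm e_j^T}{\nu(\mu)-\nu_j}-\pi_j(\mu)^2H_j(\mu),
\end{equation}
where $H_j$ is analytic and positive definite on $[\bar\mu_j,\mu_j(1)]$. If $p\notin J$, we can also require that
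\begin{equation}\label{Np}
N(\bar\mu_p)=\nu_pI-2\beta\bm e_p\bm e_p^T .
\end{equation}
\end{lemma}
\begin{proof}
Put $P(\mu)=\sum_l(W_l-I)/(\mu+l)$. Subtract the first two terms on the right of \eqref{Nj} from $N$. The poles at $\bar\mu_j$ cancel. The difference is $P+\beta^2U_j$, where $U_j$ is symmetric, independent of $\beta$, and analytic near $\bar\mu_j$.

List the zeros of $\pi_j$, each twice, followed by $\bar\mu_j$. We require the $2m+1$ successive Newton divided differences of $P+\beta^2U_j$ at these points to be $O,\ldots,O,-\beta I$. Together with \eqref{Np} when $p\notin J$, this imposes $M$ Hermite conditions on each entry of $P$.

The entries of $P$ range over the polynomials of degree less than $M$, divided by $\prod_l(\mu+l)$. So the interpolation problem is uniquely solvable, also in the confluent case $\beta=0$. Its matrix is continuous in $\beta$, and its right side is $\mathcal O(\beta)$. Hence $W_l=I+\mathcal O(\beta)$.

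Now \eqref{Nj} holds with $H_j(\bar\mu_j)=\beta I$. The function $-H_j(\mu)$ is a divided difference of $P+\beta^2U_j$, all of whose derivatives are $\mathcal O(\beta)$ near $\bar\mu_j$. So $H_j'=\mathcal O(\beta)$. It follows that $H_j=\beta I+\mathcal O(\beta^2)$ on $[\bar\mu_j,\mu_j(1)]$.
\end{proof}

For an orthogonal matrix $V=[\bm v_1,\ldots,\bm v_p]$, write $\mu_j=\mu_j(|V_{jj}|)$ and
\[
\Theta(V)=-\sum_{j\in J}|V_{jj}|+\sum_{j\notin J}V_{jj}^2 .
\]

\begin{lemma}\label{bound}
For every $X\in\St(n,p)$ there is an orthogonal $V$ such that
\begin{equation}\label{flag}
\bm e_i^T\big((A+\mu_jI)X\bm v_j+G\bm v_j\big)=0\qquad(1\leq i<j\leq p).
\end{equation}
For every such $V$,
\begin{equation}\label{lower}
f(X)\geq-\sum_{j=1}^p\nu_j+2\beta\,\Theta(V).
\end{equation}
Equality holds if and only if $|V_{jj}|\in\mathcal N$ for all $j\in J$ and $(A+\mu_jI)X\bm v_j=-G\bm v_j$ for all $j$. For a given $V$, at most two points $X$ satisfy these equality conditions.
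\end{lemma}
\begin{proof}
Choose $\bm v_p,\bm v_{p-1},\ldots,\bm v_1$ in this order. At step $j$, the vector $\bm v_j$ ranges over the unit sphere of a space of dimension $j$. The $j-1$ expressions in \eqref{flag} are continuous odd functions of $\bm v_j$. By the Borsuk--Ulam theorem \cite{Mat}, every continuous odd map from $S^{j-1}$ to $\R^{j-1}$ has a zero. So $V$ exists.

Put $\bm y_j=X\bm v_j$. Then
\[
f(X)=\sum_j\big(-\mu_j+\bm y_j^T(A+\mu_jI)\bm y_j+2\bm y_j^TG\bm v_j\big).
\]
Complete the square in each coordinate of $\bm y_j$. The negative diagonal entries of $A+\mu_jI$ are the first $j-1$, and the corresponding squares vanish by \eqref{flag}. A zero entry occurs only in position $j$, when $\mu_j=\bar\mu_j$, and then $\bm e_j^TG\bm v_j=0$. So the $j$-th summand is at least $-\bm v_j^TN(\mu_j)\bm v_j$, with equality exactly when $(A+\mu_jI)\bm y_j=-G\bm v_j$. If $\mu_j=\bar\mu_j$, this value is understood by continuity in $\mu$.

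For $j\in J$, \eqref{Nj} gives
\[
-\bm v_j^TN(\mu_j)\bm v_j=-\nu_j-2\beta|V_{jj}|+\pi_j(\mu_j)^2\,\bm v_j^TH_j(\mu_j)\bm v_j .
\]
The last term is nonnegative, and it vanishes exactly when $|V_{jj}|\in\mathcal N$. For $j=p\notin J$, \eqref{Np} gives the value $-\nu_p+2\beta V_{pp}^2$. This proves \eqref{lower} and the equality conditions. These conditions determine $\bm y_j$ for $j\in J$. If $p\notin J$, they determine the unit vector $\bm y_p$ up to the sign of its $p$-th entry.
\end{proof}

\begin{lemma}\label{attain}
Let $s_j\in\mathcal N$ for $j\in J$, let $s_p=-1/2$ if $p\notin J$, and suppose that $\sum_{j=1}^p(1-s_j)=2$. Let $V=I-2\bm u\bm u^T$, where $u_j=\sqrt{(1-s_j)/2}$. Then some $X\in\St(n,p)$ satisfies \eqref{flag} and attains equality in \eqref{lower} with this $V$. Different tuples $(s_j)$ give different $X$.
\end{lemma}
\begin{proof}
The matrix $V$ is symmetric and orthogonal, and $V_{jj}=s_j$. For $j\in J$, put $\bm y_j=-(A+\mu_jI)^{-1}G\bm v_j$. Since $\pi_j^2$ has a double zero at $\mu_j$,
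\[
1-\|\bm y_j\|^2=\bm v_j^TN'(\mu_j)\bm v_j=\nu'(\mu_j)\left(1-\frac{\beta^2s_j^2}{(\nu(\mu_j)-\nu_j)^2}\right)=0 .
\]
If $p\notin J$, the vector $-(A+\bar\mu_pI)^\dag G\bm v_p$ has squared norm $1-\nu'(\bar\mu_p)+\mathcal O(\beta)<1$. Add a multiple of $\bm e_p$ to obtain a unit vector $\bm y_p$.

In all cases $(A+\mu_jI)\bm y_j=-G\bm v_j$. Moreover, \eqref{Nj} and \eqref{Np} give $N(\mu_j)\bm v_j=\nu(\mu_j)\bm v_j+\beta\bm e_j$. So for $i\neq j$,
\begin{align*}
(\mu_i-\mu_j)\bm y_i^T\bm y_j&=\bm y_i^TG\bm v_j-\bm y_j^TG\bm v_i\\
&=\bm v_i^TN(\mu_j)\bm v_j-\bm v_j^TN(\mu_i)\bm v_i=\beta(V_{ji}-V_{ij})=0 .
\end{align*}
Since $\mu_1>\cdots>\mu_p$, the $\bm y_j$ are orthonormal. Take $X=[\bm y_1,\ldots,\bm y_p]V^T$. The eigenvalues of $-X^T(AX+G)$ are $\mu_1,\ldots,\mu_p$, and they determine $(s_j)$.
\end{proof}

\begin{theorem}\label{count}
Fix $p\geq3$. For all sufficiently large $n$,
\begin{itemize}
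\item[\rm(i)] some instance of \eqref{P} has a finite set of at least $c_pn^{p-2}$ global minimizers;
\item[\rm(ii)] some instance of \eqref{P} has at least $c_pn^{p-1}$ strict local minimizers.
\end{itemize}
\end{theorem}
\begin{proof}
Take the largest even $m$ with $p+p^2(2m+1)\leq n$. Changing the signs of columns of $V$ affects neither \eqref{flag} nor $\Theta(V)$. An orthogonal matrix of determinant $-1$ has the eigenvalue $-1$. Therefore
\begin{equation}\label{horn}
\det V=-1\quad\Longrightarrow\quad\tr V\leq p-2,
\end{equation}
with equality exactly for the reflections $I-2\bm u\bm u^T$; compare Horn \cite{Horn}. Only finitely many such reflections have a given diagonal.

(i) Take $J=\{1,\ldots,p-1\}$. Given $X$, choose $V$ by Lemma \ref{bound}. Change signs so that $V_{jj}\geq0$ for $j<p$ and $\det V=-1$. By \eqref{horn},
\[
\Theta(V)=-\tr V+V_{pp}+V_{pp}^2\geq-(p-2)-\tfrac14,
\]
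with equality exactly for the reflections with $V_{pp}=-1/2$. Hence all points given by Lemma \ref{attain} are global minimizers. By the equality conditions in Lemma \ref{bound}, there are only finitely many global minimizers.

The admissible tuples are $s_j=1-m_j/m$ for $j<p$, where the $m_j$ are nonnegative integers with sum $m/2$. Their number is $\binom{m/2+p-2}{p-2}\geq c_pn^{p-2}$.

(ii) Take $J=\{1,\ldots,p\}$, and let $X_*$ and $V_*$ be given by Lemma \ref{attain}. Among the first $p$ entries of $\bm y_j$, the $j$-th is $-\sqrt{\nu'(\bar\mu_j)}+\mathcal O(\beta)$ and the others are $\mathcal O(\beta)$. So if $\|X-X_*\|\leq\beta$, the top $p\times p$ block of $X$ is
\[
-\mathrm{diag}\Big(\sqrt{\nu'(\bar\mu_j)}\Big)V_*^T+\mathcal O(\beta).
\]
Choose $V$ for this $X$ by Lemma \ref{bound}. By \eqref{flag}, $(XV)_{ij}=\mathcal O(\beta)$ for $i<j$. Thus the orthogonal matrix $V_*^TV$ is lower triangular up to $\mathcal O(\beta)$. After sign changes we therefore have $V=V_*+o(1)$, uniformly as $\beta\to0$.

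For small $\beta$, it follows that $\det V=-1$ and that all $V_{jj}>0$. Hence $\Theta(V)=-\tr V\geq\Theta(V_*)$, and so $f(X)\geq f(X_*)$. As in (i), equality holds for only finitely many $X$. Thus $X_*$ is a strict local minimizer.

Here the admissible tuples correspond to integers $0\leq m_j<m$ with $m_1+\cdots+m_p=2m$. Since $p\geq3$, every choice of integers $m_1,\ldots,m_{p-1}$ within $m/p^2$ of $2m/p$ is admissible. This gives at least $c_pn^{p-1}$ tuples for large $n$.
\end{proof}

\begin{remark}
Theorem \ref{main} supplies the lower bound $n-2$ for $p=2$. So for every fixed $p\geq2$ and large $n$, the largest possible number of strict local minimizers of \eqref{P} lies between $c_pn^{p-1}$ and $C_pn^p$.
\end{remark}

\section{Conclusion}
The dimension-free perturbation behavior of the trust-region subproblem does not extend to two orthonormal columns. For $p\geq2$ and $n\geq p+2$, the growth orders of the global minimizers of the unbalanced Procrustes problem can be any positive even integers with sum $2(n-p)$. For fixed $p\geq2$, the worst-case H\"older exponent of a unique solution decays polynomially in $n$, between the orders $n^{-p}$ and $n^{-1}$. The largest number of strict local minimizers is determined up to a factor of order $n$.

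Two gaps remain. We have not determined the exact power of $n$ in the H\"older exponent, even for $p=2$. Nor have we decided whether the number of strict local minimizers can exceed the order $n^{p-1}$. In addition, our examples rely on small parameters $\delta$ and $\beta$ whose admissible sizes we have not estimated, and they say nothing about the conditioning of typical data.

\end{document}
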